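# Accurate Graphon Pooling Cannot Be Uniformly Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphon pooling replaces a large graph by a small one. The pooled shift operator should be close to the original in cut norm, and errors in the input graph should not be amplified. Integration on a weak regularity partition has the first property, and integration on a fixed grid has the second. We prove that no method has both with a universal constant. Any pooling method, deterministic or randomized, that reduces the dimension of large graphs by a sufficiently large constant factor with cut-norm error $\epsilon$ has Lipschitz constant at least $c/\sqrt{\epsilon\log(1/\epsilon)}$. Thus the weak regularity lemma has no uniformly Lipschitz version, however many classes are allowed. For pooling to dimension $k$, the removal of a single edge can be amplified by $c/(\epsilon^2\log k)$, and a spectral method matches this up to the logarithm. For deterministic label-invariant pooling to $k$ nodes, a polynomial lower bound persists when pooled graphs are compared only up to relabeling.

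## I. Introduction

Pooling lowers the dimension of signals and of the operators that act on them. For signals in time or space it is a local average. Such an average is accurate on low frequencies, and it is a contraction, so it never enlarges an error in its input. On a graph the domain is itself part of the data. It is usually estimated from noisy measurements, so a pooling method must also control the effect of errors in the graph.

Graphs are commonly pooled by coarsening [5] or by learned soft assignments [4]. Parada-Mayorga, Wang, and Ribeiro [1] proposed to pool the induced graphon instead, by integration on a regular grid (M1), integration on an irregular grid (M2), or sampling (M3). Their analysis pursues three properties: accuracy in cut norm, stability with a constant independent of the pooled size, and insensitivity to node labels. The cut norm is a natural choice because it controls graph filters and message passing networks [1], [6].

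These properties have different origins. Accuracy on all graphs comes from the weak regularity lemma [2], whose partition depends on the graph. Stability is automatic when the partition does not depend on the graph. This leaves open whether an adaptive, soft, or randomized method can be as accurate as desired while keeping a bounded stability constant. Our main contribution answers this question.

**(C1)** Every pooling method with error $\epsilon$ has stability constant at least $c/\sqrt{\epsilon\log(1/\epsilon)}$. This holds for every reduction of a large graph from $N$ nodes to dimension at most $cN$ (Theorem 1).

Nothing is assumed about how the method works or how long it takes. Two further contributions describe the cost of stability in more detail.

**(C2)** Pooling to dimension $k$ amplifies the removal of some edge by $c/(\epsilon^2\log k)$ (Theorem 2). A label-equivariant spectral method has stability constant $O(\epsilon^{-2})$, and a randomized partition method also has a polynomial constant (Theorem 3).

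**(C3)** Deterministic label-invariant pooling to $k$ nodes has stability constant at least $c/(\epsilon\log^6(1/\epsilon))$ for every $k$, even when the pooled graphs are optimally relabeled before they are compared (Theorem 4).

Section II defines pooling, accuracy, and stability. Section III states the results and compares them with earlier work. Section IV gives conclusions and the remaining gaps. All proofs are in the appendices.

## II. Graphs, Graphons, and Pooling Operators

### A. Norms and distances

Let $\mathcal G_N$ be the set of weighted graphs on $N$ nodes, that is, symmetric matrices in $[0,1]^{N\times N}$. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $T_W$ is the integral operator with kernel $W$.

We identify a real $n\times n$ matrix $M$ with its step kernel on the regular grid, so that $T_M=M/n$ on step signals. We write
$$\langle M,M'\rangle=\frac1{n^2}\sum_{i,j}M_{ij}M'_{ij},\qquad \|M\|_\square=\max_{u,v\in[-1,1]^n}\langle M,uv^{\mathsf T}\rangle .$$
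Thus $\|M\|_\square=\|T_M\|_{\infty\to1}$, and the same formula is used for general kernels. This norm is within a factor of 4 of the cut norm defined with sets.

The $L^1$ and $L^2$ norms of the kernel are $\|M\|_1$ and $\|M\|_{HS}$. The $\ell^\infty$ and $\ell^4$ norms of the singular values of $T_M$ are $\|M\|_{op}$ and $\|M\|_{S_4}$. We have $\|M\|_\square\le\min\{\|M\|_1,\|M\|_{op}\}$, and by [7, Appendix E],
$$\|M\|_{op}^2\le 2\|M\|_\square\quad\text{if all }|M_{ij}|\le1. \tag{1}$$

The cut distance $\delta_\square$ and the edit distance $\delta_1$ are the infima of $\|\cdot\|_\square$ and $\|\cdot\|_1$ over measure preserving relabelings of two graphons. Equivalently, they are infima over couplings of the node sets [3], [7].

Signal norms $\|f\|_p$ refer to the uniform probability measure. For auxiliary vectors and matrices, $|\cdot|$, $\|\cdot\|$, and $|\cdot|_F$ are the usual Euclidean, spectral, and Frobenius norms. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

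### B. Pooling, accuracy, and stability

We compare a pooled operator with the original after mapping it back to the original nodes.

**Definition 1.** A *$(k,\epsilon)$-pooling* on $\mathcal D\subseteq\mathcal G_N$ assigns to each $A\in\mathcal D$ a possibly random $N\times N$ matrix $\Pi(A)$ such that
$$\operatorname{rank}\Pi(A)\le k,\qquad \|\Pi(A)\|_{HS}\le1,\qquad \mathbb E\|\Pi(A)-A\|_\square\le\epsilon .$$
It is *$L$-stable* if, for all $A,A'\in\mathcal D$,
$$\|\mathbb E\Pi(A)-\mathbb E\Pi(A')\|_\square\le L\|A-A'\|_\square. \tag{2}$$
A pooling on simple graphs has *edge sensitivity $L$* if (2) holds whenever $A$ and $A'$ differ in one edge. Poolings of graphons are defined in the same way, with kernels in place of matrices.

The rank and norm conditions hold for $\Pi(A)=SBS^{\mathsf T}$ whenever $B\in\mathcal G_k$ is a pooled graph and $S$ is a row-stochastic $N\times k$ assignment matrix. This covers hard and soft clusters of arbitrary sizes, with integrated, sampled, or learned weights. The conditions also hold for compression to any $k$-dimensional space of signals.

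For randomized methods, (2) is weaker than asking for a coupling with $\mathbb E\|\Pi(A)-\Pi(A')\|_\square\le L\|A-A'\|_\square$. Our lower bounds therefore apply to that notion as well.

**Remark 1.** Integration on a fixed partition is 1-stable, but it is not accurate on all graphons. If $u=\pm1$ has mean zero on every class, then $W(x,y)=(1+u(x)u(y))/2$ is pooled to a constant, with error $1/2$. The rate $O(1/\sqrt{\log k})$ in [1, Theorem 2] therefore requires a partition, or a labeling, adapted to $W$. Once the partition moves with the input, its motion contributes to the stability constant.

## III. Stability of Graphon Pooling

### A. Accuracy excludes uniform stability

Our main theorem shows that the contribution described in Remark 1 cannot be kept bounded.

**Theorem 1.** *There is $c>0$ with the following property. Let $0<\epsilon\le c$, $N\ge\epsilon^{-4}$, and $1\le k\le cN$. Every $L$-stable $(k,\epsilon)$-pooling on $\mathcal G_N$ satisfies*
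$$L\ge\frac{c}{\sqrt{\epsilon\log(1/\epsilon)}}. \tag{3}$$

*Proof.* See Appendix B-B. ∎

The proof builds a random graph from low rank components whose dimensions double from one to the next, followed by independent noise on the edges. Accuracy forces the method to retain the first component. A small stability constant forces it to retain consecutive components in almost the same proportion, and the losses form a geometric series. The method must then retain the noise, which is impossible in dimension $cN$.

Since (3) involves neither $k$ nor $N$, it passes to the limit.

**Corollary 1.** *Let $0<\epsilon\le c$ and let $k$ be any positive integer. Then (3) holds for every $L$-stable $(k,\epsilon)$-pooling of graphons. It also holds if $L$-stable $(k,\epsilon)$-poolings exist on the simple graphs with $N$ nodes for infinitely many $N$.*

*Proof.* See Appendix B-C. ∎

In particular, the step function in the weak regularity lemma cannot be selected with a Lipschitz constant independent of $\epsilon$. This remains true however fast the number of steps grows with $1/\epsilon$.

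### B. Edge dropping

When the pooled dimension is moderate, the removal of one edge gives a stronger bound.

**Theorem 2.** *There is $c>0$ such that, for $0<\epsilon\le c$ and $2\le k\le cN$, every $(k,\epsilon)$-pooling on the simple graphs with $N$ nodes that has edge sensitivity $L$ satisfies*
$$L\ge\frac{c}{\epsilon^2\log k}.$$

*Proof.* See Appendix B-D. ∎

Accuracy alone can be achieved in dimension $O(\epsilon^{-2})$. Theorem 2 shows that accuracy with bounded edge sensitivity requires dimension $\exp(\Omega(\epsilon^{-2}))$. Hard partitions need that many classes for accuracy alone [8], so for them the relevant obstruction is Theorem 1.

### C. Pooling methods with polynomial stability constants

Two constructions show that polynomial growth in $1/\epsilon$ is the correct order.

**Method 1 (spectral shrinkage).** Fix a smooth function $\varphi$ supported in $[-1,1]$, with $\varphi(t)=t$ for $|t|\le1/2$ and $0\le\varphi(t)/t\le1$ for $t\neq0$. Set $h(t)=t-\epsilon\varphi(t/\epsilon)$ and $\Pi(A)=Nh(T_A)$. A signal is reduced to its coordinates along the eigenvectors on whose eigenvalues $h$ is nonzero.

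**Method 2 (integration on a sampled partition).** Put $\eta=\epsilon^2/24$, $m=\lceil\eta^{-2}\rceil$, and $A^{(2)}=A^2/N$. Draw independent uniform nodes $z_1,\dots,z_m$ and independent uniform shifts $t_1,\dots,t_m\in[0,\eta]$. Give node $x$ the label
$$\Big(\big\lfloor (A^{(2)}_{xz_l}+t_l)/\eta\big\rfloor\Big)_{l\le m}.$$
Let $P$ average signals over nodes with equal labels, and set $\Pi(A)=PAP$.

**Theorem 3.** *Let $0<\epsilon\le1$ and $N\ge1$.*

*(a) Method 1 is a label-equivariant $(4\epsilon^{-2},\epsilon)$-pooling on $\mathcal G_N$ and is $C\epsilon^{-2}$-stable. Moreover,*
$$\|\Pi(A)-\Pi(A')\|_{op}\le C\|A-A'\|_{op}\le C\sqrt{2\|A-A'\|_\square}. \tag{4}$$

*(b) Method 2 is a $((2+1/\eta)^m,\epsilon)$-pooling on $\mathcal G_N$. It is label-equivariant in distribution and $C\epsilon^{-6}$-stable.*

*Proof.* See Appendix B-E. ∎

Theorems 2 and 3 determine the exponent when $4\epsilon^{-2}\le k\le\exp(\epsilon^{-o(1)})$ and $k\le cN$. In that range the best stability constant and the best edge sensitivity are both $\epsilon^{-2+o(1)}$.

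Inequality (4) also explains the role of the square root in the filter bounds of [1]. A square-root modulus of continuity in cut norm is achievable uniformly in $\epsilon$. By Theorem 1, a linear one is not.

### D. Label permutation invariance

One may ask only that two pooled graphs be close after relabeling, as in [1, Theorem 5]. This ignores the assignment of the original nodes, so Theorem 1 does not apply. A different obstruction appears when the method is label invariant.

**Theorem 4.** *There is $c>0$ with the following property. Let $0<\epsilon\le c$ and $k\ge1$. Suppose that a map $H$ from graphons to $\mathcal G_k$ satisfies*
$$\delta_\square(H(W),W)\le\epsilon,\qquad \delta_\square(H(W),H(W'))\le L\,\delta_1(W,W')$$
*for all $W,W'$. Then $L\ge c/(\epsilon\log^6(1/\epsilon))$.*

*Proof.* See Appendix B-F. ∎

Because $\delta_\square\le\delta_1$, the same bound holds for maps that are $L$-Lipschitz in cut distance. The $k$ nodes have equal mass here, as in the induced graphons of [1].

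### E. Related work

The closest stability results are [1, Theorem 5] and the theorem behind it, [3, Theorem 9.32], which goes back to Alon, Shapira, and Stav [12]. They compare two pooled graphs under the assumption that the approximation error is already small relative to an inverse power of the number of classes. They do not select an accurate partition for every input, and our bounds do not contradict them. Conlon and Fox [8] bound the size of weak regular partitions from below. We know of no earlier lower bound on the Lipschitz constant of such approximations. The stable regularity lemmas studied in [16] concern stability in the unrelated model-theoretic sense.

Sensitivity and Lipschitz continuity of graph algorithms were developed by Varma and Yoshida [13] and by Kumabe and Yoshida [14], with general lower bounds by Fleming and Yoshida [15]. Those works measure changes in the solutions of combinatorial optimization problems. Here the output is an operator, compared only in cut norm and in expectation.

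The comparison of normalized traces along a chain of growing subspaces is the idea of Enflo [17] and Davie [18], used to construct Banach spaces without the approximation property. Godefroy and Ozawa [20] transfer such examples to Lipschitz approximation. Their examples do not apply directly here, since the cut-norm space has contractive finite rank approximations. The new ingredients are a chain that alternates between rows and columns and the linearization in Lemma 3. Theorem 2 is related to the exponential rank bounds for uniform approximation in $L^1$ of Figiel, Johnson, and Schechtman [19]. Differentiating a Lipschitz map on a transportation space, as in Theorem 4, also appears in the work of Naor and Schechtman [21].

Theorem 3 assembles known tools. Method 1 combines spectral regularity [9] with a standard estimate for operator Lipschitz functions [11]. Method 2 rounds the similarity distance of Lovász and Szegedy [10] on a randomly shifted grid.

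## IV. Discussion and Conclusions

Accuracy and uniform stability, which local averaging provides together for low frequency signals in time, are incompatible for arbitrary graphs in cut norm. The best stability constant grows polynomially in $1/\epsilon$. Randomization, soft assignments, and a larger pooled graph do not remove this growth.

These are worst-case statements, and they indicate what a uniform guarantee must assume. It can restrict the class of graphs, for instance to graphons that are smooth in a known labeling. It can also measure perturbations in operator norm, where Method 1 has an absolute constant.

Two gaps remain. For unrestricted $k$, we place the exponent of $1/\epsilon$ between $1/2$ and $2$ but do not determine it. Theorem 4 has no matching upper bound here, and it does not cover randomized outputs or nodes of variable mass.

## Appendix A: Background Material

We use Hoeffding's inequality, sub-Gaussian maximal bounds, symmetrization, contraction, and Gaussian matrix norm bounds in their standard forms [23]. We also use the following facts.

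**(B1) Grothendieck's inequality** (see [22]). If $|\sum c_{ij}u_iv_j|\le1$ for all $u_i,v_j\in[-1,1]$, then $|\sum c_{ij}\,a_i\cdot b_j|\le2\max|a_i|\max|b_j|$ for all Euclidean vectors $a_i,b_j$. Sums may be replaced by integrals.

**(B2) Spherical caps** [24]. If $a$ is uniform on the unit sphere of $\mathbb R^D$ and $|e|=1$, then $\mathbb P(|a\cdot e|>t)\le2e^{-Dt^2/2}$.

**(B3) Sample covariances.** For independent copies $f_1,\dots,f_n$ of a bounded random vector $f$,
$$\mathbb E\Big\|\frac1n\sum_if_if_i^{\mathsf T}\Big\|\le\|\mathbb Eff^{\mathsf T}\|+\frac{\sup|f|^2}{\sqrt n}.$$
This follows by computing the variance in Frobenius norm.

**(B4) Three unbiased bases.** If $m\ge4$ is a power of 4, then $\mathbb R^m$ has three orthonormal bases such that vectors from different bases have inner product $\pm m^{-1/2}$. For $m=4$, take the standard basis and the vectors $\frac12(1,\pm1,\pm1,\pm1)$, split by the parity of the number of minus signs. Tensor powers give the general case.

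**(B5) Gaussian laws.** Centered Gaussian laws whose covariances $\Sigma,\Sigma'$ have spectra in $[1/2,3/2]$ are within $C|\Sigma-\Sigma'|_F$ in total variation. This follows from Pinsker's inequality and the formula for their relative entropy.

## Appendix B: Proofs

### A. Reduction to a smooth map on matrices

**Lemma 1.** *Let $n\le N/2$. Let $\Pi$ be a $(k,\epsilon)$-pooling that either (i) is $L$-stable on $\mathcal G_N$, or (ii) has edge sensitivity $L$ on the simple graphs with $N$ nodes. Put $\Lambda=8L$. There is a smooth map $F$ from a neighborhood of $Q=[-3/4,3/4]^{n\times n}$ to $\mathbb R^{n\times n}$ such that, for $M\in Q$,*
$$\|F(M)-M\|_\square\le32\epsilon, \tag{5}$$
$$|\langle F(M),S\rangle|\le11k^{1/4}\|S\|_{S_4}\quad\text{for all }S, \tag{6}$$
$$\|F'(M)\Delta\|_\square\le\Lambda\|\Delta\|_\square. \tag{7}$$
*Here (7) holds for all $\Delta$ in case (i), and for $\Delta$ with one nonzero entry in case (ii).*

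*Proof.* Take disjoint node sets $I_1,\dots,I_n,J_1,\dots,J_n$ of size $b=\lfloor N/(2n)\rfloor$, so that $N/4\le bn\le N/2$. For $M\in[-1,1]^{n\times n}$, let $A_M$ have weight $(1+M_{ij})/2$ between $I_i$ and $J_j$, and zero elsewhere. Then $\|A_M-A_{M'}\|_\square\le\frac14\|M-M'\|_\square$.

Let $\operatorname{av}V$ be the matrix of averages of $V$ over the rectangles $I_i\times J_j$. This operation does not increase rank. It multiplies the cut norm by at most 16 and the Hilbert–Schmidt norm by at most 4.

In case (i), set $F(M)=2\,\mathbb E\operatorname{av}\Pi(A_M)-\mathbf 1\mathbf 1^{\mathsf T}$. This map satisfies (5) and is $8L$-Lipschitz. Its values are averages of matrices of rank at most $k+1$ and Hilbert–Schmidt norm at most 9, so Hölder's inequality for singular values gives (6). Convolution with a smooth even probability density supported in $[-1/8,1/8]^{n\times n}$ preserves these properties and makes $F$ smooth.

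In case (ii), replace $A_M$ in the definition of $F$ by the random simple graph $G_M$ whose edges are independent with probabilities given by $A_M$. Then $F$ is a polynomial. Since $\mathbb EG_M=A_M$, (5) and (6) hold as before. Differentiating the edge probabilities gives
$$\frac{\partial F}{\partial M_{ij}}=\sum_{e\in I_i\times J_j}\operatorname{av}\mathbb E\big[\Pi(G_M\cup e)-\Pi(G_M\setminus e)\big].$$
Its cut norm is at most $b^2\cdot16\cdot2L/N^2\le8L/n^2$, which is (7). ∎

Write $F_{ij}^{i'j'}=\partial F_{ij}/\partial M_{i'j'}$. For a single entry, (7) reads
$$\Big|\sum_{i,j}F_{ij}^{i'j'}u_iv_j\Big|\le\Lambda\|u\|_\infty\|v\|_\infty\quad\text{for each }(i',j'). \tag{8}$$

Let $Z$ be an $n\times n$ matrix of independent entries with density $\varrho(z)\propto(1-16z^2)^4$ on $[-1/4,1/4]$. The next lemma says that $F$ does not retain this noise.

**Lemma 2.** *Let $M=M_0+Z$. Suppose that $M_0\in[-1/2,1/2]^{n\times n}$ and weights $w_{ij}\in[-1,1]$ are jointly independent of $Z$. Then*
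$$\Big|\mathbb E\,\frac1{n^2}\sum_{i,j}w_{ij}F_{ij}^{ij}(M)\Big|\le C(k/n)^{1/4}.$$

*Proof.* Condition on $M_0$ and $w$. Integration by parts turns the expectation into $\mathbb E\langle F(M),S\rangle$, where $S_{ij}=-w_{ij}\varrho'(Z_{ij})/\varrho(Z_{ij})$. These entries are independent and centered, with fourth moments at most $C$. In
$$\mathbb E\|S\|_{S_4}^4=n^{-4}\sum_{i,i',j,j'}\mathbb E\,S_{ij}S_{i'j}S_{i'j'}S_{ij'},$$
only terms with $i=i'$ or $j=j'$ survive. The right side is thus at most $C/n$. Apply (6). ∎

### B. Proof of Theorem 1

Take $n=\lfloor N/2\rfloor$ and $F$ from Lemma 1(i). Let $D_0$ be the largest power of two with $\epsilon^2D_0\log D_0\le c_1$, where $c_1\le1/4$ is an absolute constant fixed in Step 5. By taking $\epsilon$ small we may assume that $D_0$ is large. Put
$$D_s=2^sD_0,\qquad \alpha_s=(\log D_s/D_s)^{1/4}.$$
Let $m_s$ be the power of 4 in $[\alpha_s^{-2},4\alpha_s^{-2})$, and let $d_s=D_s/m_s$, which is an integer. Then
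$$m_s^{-1/2}\le\alpha_s,\qquad \sqrt{\log D_s/d_s}\le2\alpha_s,\qquad \sum_{s\ge0}\alpha_s\le C\alpha_0. \tag{9}$$
Let $R$ be the largest odd integer with $D_R\le\sqrt n$. Since $N\ge\epsilon^{-4}$, we have $R\ge1$.

**Step 1. Two feature maps with almost equal inner products.** For $0\le s\le R$, let $\xi_s=(g_l,\omega_l)_{l\le d_s}$ have independent coordinates. Each $g_l$ is uniform on $[-\sqrt3,\sqrt3]$. Each $\omega_l$ is uniform among the $3m_s$ vectors of (B4) in $\mathbb R^{m_s}$.

Assign to the three bases three unit vectors in $\mathbb R^2$ with sum zero, and let $\theta(\omega)$ be the vector assigned to the basis containing $\omega$. With $e_l$ the standard basis of $\mathbb R^{d_s}$, define
$$p_{s,l}=e_l\otimes\omega_l,\qquad q_{s,l}=O_s\big(e_l\otimes\omega_l\otimes\theta(\omega_l)\big),$$
$$p_s=d_s^{-1/2}\sum_lg_lp_{s,l}\in\mathbb R^{D_s},\qquad q_s=d_s^{-1/2}\sum_lg_lq_{s,l}\in\mathbb R^{D_{s+1}}.$$
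Here $O_s$ is a fixed orthogonal matrix, chosen in Step 2. In each sum, the summands lie in fixed, mutually orthogonal subspaces. Both features are centered and have length at most $\sqrt3$.

Conditional on its basis, $\omega_l$ has second moment $I/m_s$. Also $\mathbb E\theta=0$ and $\mathbb E\theta\theta^{\mathsf T}=I/2$. Hence
$$\frac1{d_s}\sum_l\mathbb Ep_{s,l}p_{s,l}^{\mathsf T}=\frac I{D_s},\qquad \frac1{d_s}\sum_l\mathbb Eq_{s,l}q_{s,l}^{\mathsf T}=\frac I{D_{s+1}},\qquad \mathbb Ep_{s,l}q_{s,l}^{\mathsf T}=0. \tag{10}$$
The first two matrices are also the covariances of $p_s$ and $q_s$. For any two values $\xi,\xi'$ of $\xi_s$,
$$\big|p_s(\xi)\cdot p_s(\xi')-q_s(\xi)\cdot q_s(\xi')\big|=\Big|\frac1{d_s}\sum_lg_lg_l'\,(\omega_l\cdot\omega_l')\big(1-\theta(\omega_l)\cdot\theta(\omega_l')\big)\Big|\le5\alpha_s. \tag{11}$$
Indeed, a summand vanishes if the two bases agree, and otherwise has absolute value at most $\frac92m_s^{-1/2}$.

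**Step 2. The random matrix.** Take the $\xi_s$ independent. A row type $x$ consists of the $\xi_s$ with even index, and a column type $y$ of those with odd index. For $1\le s\le R$, set
$$B_s(x,y)=q_{s-1}(\xi_{s-1})\cdot p_s(\xi_s)=a_s(x)\cdot b_s(y),$$
where $a_s$ is whichever factor depends on $x$ and $b_s$ is the other.

Put $h_s=6\sqrt{\log D_s/D_s}$. Averaging (B2) over a uniformly random orthogonal matrix shows that $O_{s-1}$ can be chosen with
$$\mathbb P(|B_s|>h_s)\le2D_s^{-2}. \tag{12}$$
Fix a smooth odd function $\chi$ with $\chi(z)=z$ on $[-1,1]$, $0\le\chi'\le1$, and $|\chi|\le2$. Put $\chi_s(z)=h_s\chi(z/h_s)$ and
$$t=\Big(4\sum_{s\ge1}h_s\Big)^{-1}\ge c\sqrt{D_0/\log D_0}.$$
Draw independent types $x_1,\dots,x_n,y_1,\dots,y_n$ and independent noise $Z$, and let
$$M_{ij}=t\sum_{s=1}^R\chi_s\big(B_s(x_i,y_j)\big)+Z_{ij}.$$
The first term is at most $1/2$ in absolute value, so $M\in Q$. We also write $B_s$ for the matrix $(B_s(x_i,y_j))$. The proportion of component $s$ that $F$ retains is measured by
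$$\beta_s=\frac{D_s}{t}\,\mathbb E\langle F(M),B_s\rangle.$$

**Step 3. Retention is a trace of the derivative.** For a random array $\kappa$, define
$$\mathcal T(\kappa)=\mathbb E\,\frac1{n^2}\sum_{i,j,j'}F_{ij}^{ij'}(M)\,\kappa_{ijj'}.$$
Taking $u$ supported on one row in (8) gives
$$|\mathcal T(\kappa)|\le\frac{\Lambda}{n^2}\sum_{i,j'}\mathbb E\max_j|\kappa_{ijj'}|. \tag{13}$$
A second bound uses the full strength of (7). For any vector $v$ and matrix $\Delta$, and a vector $\sigma$ of independent uniform signs,
$$\Big|\frac1{n^2}\sum_{i,j,j'}F_{ij}^{ij'}v_j\Delta_{ij'}\Big|=\Big|\mathbb E_\sigma\big\langle F'(M)[\operatorname{diag}(\sigma)\Delta],\sigma v^{\mathsf T}\big\rangle\Big|\le\Lambda\|v\|_\infty\|\Delta\|_{op}. \tag{14}$$
Define the row and column traces
$$\rho_s=\mathcal T\big(b_s(y_j)\cdot b_s(y_{j'})\big),\qquad \gamma_s=\mathbb E\,\frac1{n^2}\sum_{i,i',j}F_{ij}^{i'j}(M)\,a_s(x_i)\cdot a_s(x_{i'}).$$

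**Lemma 3.** *For $1\le s\le R$, we have $|\beta_s-\rho_s|\le C\Lambda\alpha_s$ and $|\beta_s-\gamma_s|\le C\Lambda\alpha_s$.*

*Proof.* We prove the first bound. The second follows by exchanging rows and columns.

Let $\xi_r$ be the row variable in $B_s$, so $r\in\{s-1,s\}$, and put $d=d_r$. This variable occurs exactly in the components with index $s'\in\{r,r+1\}\cap[1,R]$. For these indices write $a_{s'}=d^{-1/2}\sum_lg_la_{s',l}$, where $a_{r,l}=p_{r,l}$ and $a_{r+1,l}=q_{r,l}$. The numbers $D_r,D_s,D_{s'}$ are within a factor of two of each other.

For $g$ uniform on $[-\sqrt3,\sqrt3]$, integration by parts gives $\mathbb E[g\psi(g)]=\mathbb E[\tau(g)\psi'(g)]$, where $\tau(g)=(3-g^2)/2$. Note that $\mathbb E\tau=1$ and $0\le\tau\le3/2$. Apply this identity to each coordinate $g_l$ of $\xi_r$ in $x_i$. Such a coordinate affects only row $i$ of $M$, so
$$\beta_s=D_s\sum_{s'}\mathcal T\Big(b_s(y_j)^{\mathsf T}J_{s'}(x_i)\,b_{s'}(y_{j'})\;\chi_{s'}'\big(B_{s'}(x_i,y_{j'})\big)\Big),$$
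where
$$J_{s'}=\frac1d\sum_l\tau(g_l)\,a_{s,l}a_{s',l}^{\mathsf T}.$$
The factor in front of $\chi_{s'}'$ is bounded by $9/2$. By (12) and (13), replacing $\chi_{s'}'$ by 1 changes the right side by at most $C\Lambda/D_s\le C\Lambda\alpha_s$.

By (10), $\mathbb EJ_s=I/D_s$, and $\mathbb EJ_{s'}=0$ for $s'\ne s$. The means therefore contribute exactly $\rho_s$. With $\tilde J=J_{s'}-\mathbb EJ_{s'}$, it remains to prove
$$\big|\mathcal T\big(b_s(y_j)^{\mathsf T}\tilde J(x_i)\,b_{s'}(y_{j'})\big)\big|\le C\Lambda\alpha_s/D_s. \tag{15}$$

Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^{D_s}$. Every vector $b$ satisfies $b=\sqrt{\pi/2}\,|b|\,\mathbb E[\operatorname{sign}(\zeta\cdot b)\zeta]$. The array in (15) therefore equals $\mathbb E_\zeta[v_j\Delta_{ij'}]$, with
$$v_j=\sqrt{\pi/2}\,|b_s(y_j)|\operatorname{sign}(\zeta\cdot b_s(y_j)),\qquad \Delta_{ij'}=f(x_i)\cdot b_{s'}(y_{j'}),\qquad f=\tilde J^{\mathsf T}\zeta.$$
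Since $|v_j|\le3$, inequality (14) bounds the left side of (15) by $3\Lambda\,\mathbb E\|\Delta\|_{op}$.

Fix $\zeta$. Let $\zeta_*$ be the maximum of $|\zeta\cdot a_{s,l}|$ over the $3D_r$ choices of $(l,\omega_l)$. We have $f=d^{-1}\sum_l(f_l-\mathbb Ef_l)$, where
$$f_l=\tau(g_l)(\zeta\cdot a_{s,l})\,a_{s',l}.$$
The $f_l$ are independent and lie in fixed orthogonal subspaces. Together with (10), this gives
$$\mathbb Eff^{\mathsf T}\preceq\frac1{d^2}\sum_l\mathbb Ef_lf_l^{\mathsf T}\preceq\frac{9\zeta_*^2}{4dD_{s'}}I,\qquad |f|^2\le\frac{9\zeta_*^2}{d}.$$
Furthermore,
$$\|\Delta\|_{op}^2\le\Big\|\frac1n\sum_if(x_i)f(x_i)^{\mathsf T}\Big\|\;\Big\|\frac1n\sum_jb_{s'}(y_j)b_{s'}(y_j)^{\mathsf T}\Big\|.$$
By (B3) and $\sqrt n\ge D_{s'}$, the two factors have conditional expectations at most $C\zeta_*^2/(dD_{s'})$ and $4/D_{s'}$. Cauchy–Schwarz, the bound $\mathbb E\zeta_*\le C\sqrt{\log D_r}$, and (9) now give
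$$\mathbb E\|\Delta\|_{op}\le\frac{C\sqrt{\log D_r}}{\sqrt{d_r}\,D_{s'}}\le\frac{C\alpha_s}{D_s}.$$
This proves (15). ∎

**Step 4. From the first component to the noise.** Let $1\le s<R$. If $s$ is odd, then $b_s=p_s$ and $b_{s+1}=q_s$, so (11) and (13) give $|\rho_s-\rho_{s+1}|\le5\Lambda\alpha_s$. If $s$ is even, then $a_s=p_s$ and $a_{s+1}=q_s$, and the column version gives $|\gamma_s-\gamma_{s+1}|\le5\Lambda\alpha_s$. In both cases Lemma 3 yields $|\beta_s-\beta_{s+1}|\le C\Lambda\alpha_s$. Summing and using (9),
$$|\beta_1-\rho_R|\le C\Lambda\alpha_0.$$

Since $R$ is odd, $b_R=p_R$. For every $j,j'$, including $j=j'$, the variable $b_R(y_j)\cdot b_R(y_{j'})-\delta_{jj'}$ is an average of $d_R$ independent centered variables bounded by 3. By Hoeffding's inequality, (9), and $D_R>\sqrt n/4$,
$$\mathbb E\max_j\big|b_R(y_j)\cdot b_R(y_{j'})-\delta_{jj'}\big|\le C\sqrt{\log n/d_R}\le C\alpha_R.$$
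Thus (13) gives $|\rho_R-\mathcal T(\delta_{jj'})|\le C\Lambda\alpha_R$. Lemma 2 bounds $\mathcal T(\delta_{jj'})$, and we obtain
$$\beta_1\le C\Lambda\alpha_0+C(k/n)^{1/4}. \tag{16}$$

**Step 5. The first component is retained.** The variable $\xi_0$ occurs only in $B_1$, and $\mathbb Eq_0=0$. So the other components and the noise are uncorrelated with $B_1$. Since $\mathbb EB_1^2=1/D_1$ and $|B_1|\le3$, inequality (12) gives
$$\frac{D_1}t\,\mathbb E\langle M,B_1\rangle=D_1\,\mathbb E[B_1\chi_1(B_1)]\ge1-\frac{18}{D_1}.$$
By (5) and (B1), $|\langle F(M)-M,B_1\rangle|\le192\epsilon$. Therefore
$$\beta_1\ge1-18/D_1-C\epsilon\sqrt{D_0\log D_0}\ge1/2$$
for a sufficiently small $c_1$ and large $D_0$. When $k/N$ is small enough, (16) forces $\Lambda\ge c/\alpha_0$. Finally, $D_0$ is of order $\epsilon^{-2}/\log(1/\epsilon)$, so $\alpha_0\le C\sqrt{\epsilon\log(1/\epsilon)}$. This proves (3). ∎

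### C. Proof of Corollary 1

Apply a pooling of graphons to the induced graphon of $A\in\mathcal G_N$, and average its output on the regular $N$-grid. Averaging fixes the input and increases neither rank, cut norm, nor Hilbert–Schmidt norm. The result is an $L$-stable $(k,\epsilon)$-pooling on $\mathcal G_N$. Theorem 1 applies once $N$ is large.

For simple graphs, fix $n\ge\epsilon^{-4}$ with $k/n$ sufficiently small, and let $F_N$ be the map constructed in Lemma 1(ii). Hoeffding's inequality and a union bound over sign vectors give $\mathbb E\|G_M-A_M\|_\square\le CN^{-1/2}$. Hence, on $[-1,1]^{n\times n}$,
$$\|F_N(M)-F_N(M')\|_\square\le8L\|M-M'\|_\square+CLN^{-1/2}.$$
The $F_N$ are uniformly bounded. A subsequence converges on a countable dense set, and then everywhere by this estimate. The limit is $8L$-Lipschitz and satisfies (5) and (6). After convolution it has all the properties used in the proof of Theorem 1. ∎

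### D. Proof of Theorem 2

Let $n=\lceil C_0k\rceil$, where $C_0$ is a large absolute constant. The hypothesis $k\le cN$ ensures $n\le N/2$. Take $F$ from Lemma 1(ii).

Let $a_1,\dots,a_n,b_1,\dots,b_n$ be independent uniform unit vectors in $\mathbb R^D$. In this proof set $\chi=\frac12\tanh$ and
$$B_{ij}=a_i\cdot b_j,\qquad M_{ij}=\chi(\sqrt D\,B_{ij})+Z_{ij},\qquad \beta=\sqrt D\,\mathbb E\langle F(M),B\rangle.$$
The variable $X=\sqrt D\,B_{11}$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. The Paley–Zygmund inequality gives $\mathbb E[X\chi(X)]\ge c_0$ for an absolute $c_0>0$. Choose $D=\lfloor(c_0/(128\epsilon))^2\rfloor$, which is at least 2 for small $\epsilon$. By (5) and (B1),
$$\beta\ge c_0-64\epsilon\sqrt D\ge c_0/2.$$

For $p<q$, let $\Omega_{pq}=e_pe_q^{\mathsf T}-e_qe_p^{\mathsf T}$. Then $\sum_{p<q}\Omega_{pq}^2=-(D-1)I$, and
$$\Gamma_{ij}^{i'j'}:=\sum_{p<q}(\Omega_{pq}a_i\cdot b_j)(\Omega_{pq}a_{i'}\cdot b_{j'})=(a_i\cdot a_{i'})(b_j\cdot b_{j'})-(a_i\cdot b_{j'})(a_{i'}\cdot b_j).$$
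For a function $\phi$ of the four indices, put
$$\mathcal S(\phi)=\mathbb E\,\frac1{n^2}\sum_{i,j,i',j'}F_{ij}^{i'j'}(M)\,\chi'(\sqrt D\,B_{i'j'})\,\Gamma_{ij}^{i'j'}\,\phi(i,j,i',j').$$

Fix $i,j$. Each of the following three motions preserves the joint law of the vectors:

1. rotating all the $a_{i'}$ by $e^{t\Omega_{pq}}$;
2. rotating only $a_i$ by $e^{t\Omega_{pq}}$;
3. rotating only $b_j$ by $e^{-t\Omega_{pq}}$.

In each case, an affected entry $B_{i'j'}$ has derivative $\Omega_{pq}a_{i'}\cdot b_{j'}$ at $t=0$, and $\Omega_{pq}a_i\cdot b_j$ has derivative $\Omega_{pq}^2a_i\cdot b_j$. The derivative of $\mathbb E[F_{ij}(M)\,(\Omega_{pq}a_i\cdot b_j)]$ is zero. Summing over $p<q$ and averaging over $i,j$ gives
$$\mathcal S(1)=\mathcal S(\delta_{ii'})=\mathcal S(\delta_{jj'})=(1-1/D)\beta.$$
By inclusion and exclusion,
$$(1-1/D)\beta=\mathcal S(\delta_{ii'}\delta_{jj'})-\mathcal S\big((1-\delta_{ii'})(1-\delta_{jj'})\big). \tag{17}$$

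The left side is at least $c_0/4$. Apply Lemma 2 with $w_{ij}=\chi'(\sqrt D\,B_{ij})(1-B_{ij}^2)$. For large $C_0$, the first term on the right is at most $c_0/8$.

Let $\mu$ be the largest absolute inner product between two distinct members of the $2n$ vectors. By (B2), $\mathbb E\mu^2\le C\log n/D$. For fixed $i',j'$, the array $\Gamma_{ij}^{i'j'}(1-\delta_{ii'})(1-\delta_{jj'})$ has the form $u_iv_j-u_i'v_j'$, with all four vectors bounded entrywise by $\mu$. By (8), the last term of (17) has absolute value at most $\Lambda\,\mathbb E\mu^2$. Hence $\Lambda\ge cD/\log n\ge c/(\epsilon^2\log k)$. ∎

### E. Proof of Theorem 3

Write $T=T_A$, $T'=T_{A'}$, and $\delta=\|A-A'\|_\square$. The equivariance statements are immediate from the constructions.

**(a)** We have $|h(t)|\le|t|$ and $|h(t)-t|\le\epsilon$, and $h$ vanishes on $[-\epsilon/2,\epsilon/2]$. The squared eigenvalues of $T$ sum to at most 1. This proves the rank, norm, and accuracy conditions.

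Write $\varphi(t)=\int\hat\varphi(s)e^{ist}ds$, where $\hat\varphi$ decays faster than any power. For $U_r=e^{irT/\epsilon}$ and $U'_r=e^{irT'/\epsilon}$, differentiation of $U_rU'_{s-r}$ gives
$$\epsilon\varphi(T/\epsilon)-\epsilon\varphi(T'/\epsilon)=i\int\hat\varphi(s)\int_0^sU_r(T-T')U'_{s-r}\,dr\,ds.$$
Unitarity and (1) prove (4).

Next, $U_r=I+T\psi_r(T)$, where $\psi_r(t)=(e^{irt/\epsilon}-1)/t$ is bounded by $|r|/\epsilon$. Since $\|Tf\|_\infty\le\|f\|_2$, we get $\|U_r\|_{\infty\to\infty}\le1+|r|/\epsilon$. The matrix $U_r$ is symmetric, so the same bound holds on $L^1$, and likewise for $U'_r$. Allowing complex test vectors multiplies the cut norm by at most 4. Therefore
$$\|\Pi(A)-\Pi(A')\|_\square\le\delta+4\delta\int|\hat\varphi(s)|\,|s|\,(1+|s|/\epsilon)^2ds\le C\epsilon^{-2}\delta.$$

**(b)** There are at most $(2+1/\eta)^m$ labels, and $PAP$ has entries in $[0,1]$. Let $A_x$ denote row $x$, and put
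$$\Xi=\sup_{\|f\|_2\le1}\Big(\|Tf\|_1-\frac1m\sum_l|Tf(z_l)|\Big).$$
Symmetrization and contraction, with independent signs $\sigma_l$, give
$$\mathbb E\,\Xi\le2\,\mathbb E\Big\|\frac1m\sum_l\sigma_lA_{z_l}\Big\|_2\le\frac2{\sqrt m}\le2\eta.$$
If $x,x'$ have the same label, then $f=A_x-A_{x'}$ satisfies $|Tf(z_l)|\le\eta$ for all $l$. So their rows in $A^{(2)}$ are within $\eta+\Xi$ in $L^1$. Hence $\|(I-P)A^{(2)}\|_1\le\eta+\Xi$.

For $\|u\|_\infty\le1$, it follows that
$$\|T(I-P)u\|_2^2=\int u\cdot(I-P)T^2(I-P)u\le2(\eta+\Xi).$$
Since $A-PAP=A(I-P)+(I-P)AP$, we get $\mathbb E\|A-PAP\|_\square\le2\sqrt{6\eta}=\epsilon$.

For stability, use the same nodes and shifts for $A'$, and let $P'$ be its averaging operator. We have $\|A^{(2)}-A'^{(2)}\|_1\le2\delta$. A shifted grid separates two numbers with probability at most their distance divided by $\eta$. So the fraction $\lambda$ of nodes whose label changes satisfies $\mathbb E\lambda\le2m\delta/\eta$.

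Let $\|u\|_\infty\le1$. The changed nodes contribute at most $2\lambda$ to $\|Pu-P'u\|_1$. If $V,V'$ are the two classes of a given label, their common nodes contribute at most $2|V\triangle V'|/N$. Thus $\|P-P'\|_{\infty\to1}\le6\lambda$, and
$$\mathbb E\|PAP-P'A'P'\|_\square\le\delta+12\,\mathbb E\lambda\le C\epsilon^{-6}\delta.\qquad∎$$

### F. Proof of Theorem 4

We first show that labels for the pooled graph can be chosen consistently on countably many pieces.

**Lemma 4.** *The set $\mathcal G_k$ is a countable union of compact sets on each of which $\|G-G'\|_\square\le2\delta_\square(G,G')$.*

*Proof.* Partition $\mathcal G_k$ according to which pairs of entries are equal. There are finitely many parts, each locally compact and second countable. It suffices to prove the inequality near each $G$ within its own part.

Otherwise there are $G_m,G_m'\to G$ in that part for which it fails. Let $X_m$ be a coupling of two uniform distributions on $\{1,\dots,k\}$ that attains $\delta_\square(G_m,G_m')$. Pass to a subsequence with $X_m\to X$. The distances tend to zero, so $G(a,a')=G(b,b')$ whenever $X(a,b)X(a',b')>0$. The same equalities hold for $G_m'$.

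For large $m$ we have $X_m\ge0.9X$ entrywise. Given $u,v\in[-1,1]^k$, use the test functions $0.9\,u(a)X(a,b)/X_m(a,b)$ and $0.9\,v(a)X(a,b)/X_m(a,b)$ on the support of $X_m$. They show that $\delta_\square(G_m,G_m')\ge0.81\|G_m-G_m'\|_\square$, a contradiction. ∎

Let $r$ be the largest integer with $\epsilon r^32^{r/2}\le c_1$, for a small absolute $c_1$, and put $D=2^r$. We may assume that $D$ is large.

**Step 1. A family of graphons.** Index coordinates by $j\in\{0,1\}^r$. Call a symmetric $D\times D$ matrix $\Theta$ *admissible* if it has zero diagonal and $\|\Theta\|\le1/2$.

Divide $[0,1]$ into quarters $X,Y,V,O$. Divide $Y$ into $D$ equal parts $Y_j$, and $V$ into $r$ equal parts $V_s$. For admissible $\Theta$, choose $\varsigma:X\to\{\pm1\}^D$ whose law under the uniform measure on $X$ is that of the signs of a Gaussian $\mathcal N(0,I+\Theta)$ vector. Define $W_\Theta$ by the following table and symmetry, with value zero elsewhere.

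| Rectangle | $X\times Y_j$ | $Y_j\times V_s$ | $O\times Y$ | $O\times V_s$ | $O\times O$ |
|---|---|---|---|---|---|
| Value | $(1+\varsigma_j(x))/20$ | $j_s/10$ | $1/5$ | $\frac12+\frac s{2r}$ | $1$ |

By (B5), $\delta_1(W_\Theta,W_{\Theta'})\le C|\Theta-\Theta'|_F$.

Suppose now that $\Theta,\Theta'$ differ only in row and column $i$. The other coordinates of the sign vectors then have the same joint law. Couple these coordinates identically, and couple coordinate $i$ optimally given them. The probability of disagreement equals the total variation distance of the sign laws, and only edges between $X$ and $Y_i$ change. In this case,
$$\delta_1(W_\Theta,W_{\Theta'})\le C|\Theta-\Theta'|_F/D. \tag{18}$$

**Step 2. Reading $\Theta$ without labels.** Four times the degree of $W_\Theta$ lies in $[0,0.1]$ on $X$ and in $[0.25,0.35]$ on $Y$. It equals $0.55+s/(2r)$ on $V_s$ and is at least $1.7$ on $O$. So there are $Cr$-Lipschitz functions $\phi_X,\phi_Y,\phi_1,\dots,\phi_r:\mathbb R\to[0,1]$, independent of $\Theta$, that turn the degree into the indicators of $X,Y,V_1,\dots,V_r$.

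For an arbitrary graphon $U$, put $\deg=T_U1$ and define
$$b_s=\min\{1,\,40r\,T_U\phi_s(\deg)\},\qquad \tilde u_j=\phi_Y(\deg)\prod_{s:j_s=1}b_s\prod_{s:j_s=0}(1-b_s),$$
$$u_j=\frac{\tilde u_j}{\max\{1/(4D),\|\tilde u_j\|_1\}},\qquad z_j=2\phi_X(\deg)\,(20\,T_Uu_j-1),\qquad K_{ij}(U)=\int z_iz_j.$$
Then $\|u_j\|_1\le1$, $\sum_ju_j\le4D$, and $|z_j|\le40$. The matrix $K(U)$ is invariant under relabeling. For $U=W_\Theta$ we have $\tilde u_j=1_{Y_j}$ and $z_j=2\varsigma_j1_X$, so
$$K_{ij}(W_\Theta)=\tfrac2\pi\arcsin\Theta_{ij}\qquad(i\ne j).$$

Let $\|U-U'\|_\square=\delta$, and use primes for the functions built from $U'$. Successively,
$$\|\deg-\deg'\|_1\le\delta,\qquad \|b_s-b_s'\|_1\le Cr^2\delta,\qquad \sum_j\|\tilde u_j-\tilde u_j'\|_1\le Cr^3\delta.$$
The last bound follows by changing one factor at a time. Radial projection onto a ball is 2-Lipschitz, so $\sum_j\|u_j-u_j'\|_1\le CDr^3\delta$. For signs $\sigma_j$, we also have $\|(T_U-T_{U'})\sum_j\sigma_ju_j\|_1\le4D\delta$. These estimates give $\|\sum_j\sigma_j(z_j-z_j')\|_1\le CDr^3\delta$, that is,
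$$\sum_j\Big|\int f\,(z_j-z_j')\Big|\le CDr^3\delta\,\|f\|_\infty\quad\text{for all }f. \tag{19}$$

In particular, each $K_{ij}$ is $CDr^3$-Lipschitz in $\delta_\square$. For symmetric $G$, write $z^{\mathsf T}Gz-z'^{\mathsf T}Gz'=(z-z')^{\mathsf T}G(z+z')$. The rows of $G$ have length at most $\|G\|$, and $|z+z'|\le80\sqrt D$. So (19) and (B1) give
$$\Big|\sum_{i,j}G_{ij}\big(K_{ij}(U)-K_{ij}(U')\big)\Big|\le CD^{3/2}r^3\|G\|\,\delta_\square(U,U'). \tag{20}$$

**Step 3. Accuracy forces a large divergence.** Let $\Theta$ be symmetric with zero diagonal and independent $\mathcal N(0,\nu^2)$ entries above it. Take $\nu=c_2/\sqrt D$, with $c_2$ small enough that $\mathbb P(\|\Theta\|\ge1/2)\le2e^{-D}$ and $\mathbb E\|\Theta\|\le1$.

Let $\bar\Theta$ be the nearest admissible matrix in Frobenius norm, and put $\hat K(\Theta)=K(H(W_{\bar\Theta}))$. Each entry of $\hat K$ is bounded and $CLDr^3$-Lipschitz in Frobenius norm. Use $x\arcsin x\ge x^2$ on the admissible event and Cauchy–Schwarz on its complement. Together with (20), this gives
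$$\mathbb E\sum_{i<j}\Theta_{ij}\hat K_{ij}(\Theta)\ge cD-CD^{3/2}r^3\epsilon\ge cD/2$$
for small $c_1$. Let $\partial_{ij}=\partial_{ji}$ be the derivative in the coordinate $\Theta_{ij}=\Theta_{ji}$. Gaussian integration by parts yields
$$\mathbb E\sum_{i<j}\partial_{ij}\hat K_{ij}\ge cD^2. \tag{21}$$

**Step 4. Stability bounds the divergence.** Fix one of the compact sets in Lemma 4. Let $E$ be the closed set of admissible $\Theta$ for which $H(W_\Theta)$ is at cut distance zero from a member $G_\Theta$ of that compact set. Countably many such sets $E$ cover all admissible matrices. On $E$,
$$\|G_\Theta-G_{\Theta'}\|_\square\le2L\,\delta_1(W_\Theta,W_{\Theta'}).$$
The step functions $z_j$ built from $G_\Theta$ are thus Lipschitz maps from $E$ to $\mathbb R^k$. Extend them to Lipschitz maps on the whole parameter space. By Rademacher's theorem they are differentiable almost everywhere. Lipschitz functions that agree on $E$ have equal derivatives almost everywhere on $E$. Hence, almost everywhere on $E$,
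$$\sum_{i<j}\partial_{ij}\hat K_{ij}=\sum_i\sum_{j\ne i}\int z_i\,\partial_{ij}z_j. \tag{22}$$

For an index $i$ and signs $\sigma$, consider the directional derivative $\partial_\sigma=\sum_{l\ne i}\sigma_l\partial_{il}$. Its direction changes only row and column $i$ and has Frobenius norm at most $\sqrt{2D}$. By Fubini's theorem, almost every point of $E$ is a limit of other points of $E$ along each of these finitely many directions. Taking difference quotients in (18) and (19), with $f=z_i$, gives
$$\sum_j\Big|\int z_i\,\partial_\sigma z_j\Big|\le CLr^3\sqrt D.$$
For $j\ne i$, multiply the $j$-th integral by $\sigma_j$, then sum and average over the signs. This gives $\sum_{j\ne i}\int z_i\,\partial_{ij}z_j\le CLr^3\sqrt D$.

By (22), the divergence is at most $CLr^3D^{3/2}$ at almost every admissible $\Theta$. The remaining matrices contribute at most $CLr^3D^3e^{-D}$ to its expectation. Comparison with (21) gives
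$$L\ge\frac{c\sqrt D}{r^3}\ge\frac{c}{\epsilon\log^6(1/\epsilon)}.\qquad∎$$
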